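# Learned Newton Iterations up to the Kantorovich Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CHONKNORIS method of Bacho et al. solves nonlinear operator equations by a Newton-type iteration with a learned, Tikhonov-regularized inverse. Its convergence theorem requires $h\le(1-\bar\theta)/2$, where $h$ is the Kantorovich number and $\bar\theta$ measures the regularization and learning errors. The tolerated error therefore vanishes as $h\uparrow1/2$. We weaken this condition for every $\bar\theta\in(0,1)$, and we prove that the optimal condition $h\le1/2$ suffices once $\bar\theta$ is below an absolute constant. We also determine, up to constant factors, the largest forcing term that an arbitrary inexact Newton method tolerates as $h\uparrow 1/2$. It is of order $1/\log\frac1{1-2h}$ in Hilbert spaces and $1/\log^2\frac1{1-2h}$ in Banach spaces, whereas earlier criteria allow order $1-2h$. Both orders are attained by two-dimensional examples.

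## 1. Introduction

Operator learning seeks a surrogate for a solution map $u\mapsto v$ defined by an equation $\mathcal F(u,v)=0$. When $\mathcal F$ is known, the CHONKNORIS method [1] learns the regularized inverse that appears in a Newton-type iteration for this equation. Every step is then a Newton step with an error. A convergence guarantee has to relate the size $\bar\theta$ of this error to the Kantorovich number $h$, which measures the quality of the initial guess. Exact Newton iterations converge for $h\le1/2$, while the main theorem of [1, Theorem 4.2] asks for $\bar\theta\le1-2h$.

We study two kinds of errors:

- **Learned Tikhonov steps**, whose errors come from regularization and from the surrogate, as in [1].
- **Arbitrary inexact steps**, for which only a relative error bound, the forcing term, is known.

### 1.1. Summary of contributions

- **A weaker condition at every error level.** Theorem 3.2(i) enlarges the admissible range of $h$ for all $\bar\theta\in(0,1)$. The loss against $1/2$ becomes quadratic in $\bar\theta$ as $\bar\theta\downarrow0$, and the range asymptotically doubles as $\bar\theta\uparrow1$.
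- **The optimal constant for learned steps.** Theorem 3.2(ii) gives convergence for all $h\le1/2$ when $\bar\theta\le10^{-4}$. The iteration is that of [1, Theorem 4.2], with no damping or line search.
- **The sharp tolerance for arbitrary steps.** Theorems 3.6 and 3.7 identify the logarithmic tolerances stated in the abstract. In Hilbert spaces, forcing terms with a small sum are admissible even at $h=1/2$. In Banach spaces they are not.

### 1.2. Brief review of the relevant literature

The local theory of inexact Newton methods is due to Dembo, Eisenstat and Steihaug [2] for residual errors and to Ypma [3] for errors in the step. Semilocal criteria were given by Guo [4], Shen and Li [5], and Ferreira and Svaiter [6]. Besides [1], the work [6] is closest to ours. For a Lipschitz derivative it admits residual forcing terms up to
$$\frac{1-\sqrt{2h}}{1+\sqrt{2h}}\sim\frac{1-2h}{4}\qquad(h\uparrow1/2).$$
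Refinements such as [7] use additional center-Lipschitz information, and [8] treats absolute errors for $h<1/6$. To our knowledge, all earlier criteria in terms of $h$ and a uniform forcing term require that term to be $O(1-2h)$. This leads to the question:

> *How much of Kantorovich's constant does inexactness actually cost?*

We answer it by measuring the distance of the iterates from exact Newton orbits. The invariant sets that contain these orbits are adapted from Ferreira and Svaiter [9]. In Hilbert spaces we also use a two-point Taylor inequality of the kind underlying Le Gruyer's extension theory [10].

Invariant cones and the halving of errors are classical in the study of Newton's method at singular roots [11, 12], including inexact variants [13]. Those results are local and impose second-order conditions at the root. Here we obtain the cone from Kantorovich's hypotheses alone, with absolute constants.

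### 1.3. Outline

Section 2 describes the iterations. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Operator Learning

### 2.1. The operator learning problem

Let $\mathcal V,\mathcal W$ be real Banach spaces. We fix the input $u$, write $\mathcal F(v)=\mathcal F(u,v)$, and solve $\mathcal F(v)=0$ by iterations $v_{k+1}=v_k+\delta v_k$.

### 2.2. The inexact Newton–Kantorovich method

The Newton step is $n_k=-\mathcal F'(v_k)^{-1}\mathcal F(v_k)$. The two standard relative error conditions, from [3] and [6] respectively, are
$$\|\delta v_k-n_k\|\le\vartheta_k\|n_k\|,\tag{S}$$
$$\|\mathcal F'(v_0)^{-1}(\mathcal F(v_k)+\mathcal F'(v_k)\delta v_k)\|\le\vartheta_k\|\mathcal F'(v_0)^{-1}\mathcal F(v_k)\|.\tag{R}$$

### 2.3. Tikhonov regularization and CHONKNORIS

For Hilbert spaces $\mathcal V,\mathcal W$ and $\lambda>0$, let $R_\lambda(v)=(\lambda I+\mathcal F'(v)^*\mathcal F'(v))^{-1}$. Given a surrogate $\widehat R_\lambda(v)\in\mathcal L(\mathcal V,\mathcal V)$, the step analyzed in [1] is
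$$\delta v_k=-\widehat R_{\lambda_k}(v_k)\,\mathcal F'(v_k)^*\mathcal F(v_k).\tag{1}$$

## 3. Theoretical results

### 3.1. Analytic setting

We keep the hypotheses of [1].

**Assumption 3.1.** The map $\mathcal F$ is $C^1$ on an open set containing $B=\overline B(v_0,R)$, and:

- (A1) $\mathcal F'(v_0)$ is invertible, with $\|\mathcal F'(v_0)^{-1}\|\le\beta$.
- (A2) $\mathcal F'$ is $L$-Lipschitz on $B$, where $L>0$.
- (A3) $\mathcal F'$ is invertible on $B$, $M=\sup_B\|\mathcal F'\|<\infty$, and $\sigma_*=\inf_B\|(\mathcal F')^{-1}\|^{-1}>0$.

Put
$$\eta=\|\mathcal F'(v_0)^{-1}\mathcal F(v_0)\|,\quad h=\beta L\eta,\quad\Delta=1-2h,\quad\tau=1-\sqrt\Delta,\quad t_*=\frac{\tau}{\beta L}.$$
Throughout, **we assume $0<h\le1/2$ and $t_*\le R$.**

We use Kantorovich's theorem [9, 14] in the following form. Under (A1) and (A2), $\mathcal F$ has exactly one zero $v_*$ in $\overline B(v_0,t_*)$. The exact Newton iterates $\bar v_k$ from $v_0$ converge to it, and $\|\bar v_{k+1}-\bar v_k\|\le t_{k+1}-t_k$. Here $t_k\uparrow t_*$ are the Newton iterates of $\eta-t+\beta Lt^2/2$ from $t_0=0$.

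An iteration is stopped if it leaves $B$. We say that it *converges within radius $r$* if

- all its iterates lie in $\overline B(v_0,r)$,
- $\mathcal F'$ is invertible at every iterate in $B$, and
- $v_k\to v_*$ unless an iterate leaves $B$.

This gives convergence when the iterates are assumed to remain in $B$, as in [1]. If $R\ge r$, that assumption is unnecessary. All radii below satisfy $r\le1/(\beta L)$.

### 3.2. Learned Tikhonov steps

**Theorem 3.2 (Convergence up to the Kantorovich constant).** *Let $\mathcal V,\mathcal W$ be Hilbert spaces and let Assumption 3.1 hold. Set*
$$\varepsilon_\lambda=\sup_{v\in B}\|\widehat R_\lambda(v)-R_\lambda(v)\|,\qquad\theta_k=\frac{\lambda_k}{\lambda_k+\sigma_*^2}+M^2\varepsilon_{\lambda_k},$$
*and suppose that $\theta_k\le\bar\theta<1$ for all $k$.*

*(i) If*
$$\tau-\frac{\bar\theta h}{2}\le\frac{1-\bar\theta}{1+\bar\theta},\tag{2}$$
*then iteration (1) converges within radius $(1+\bar\theta)t_*$, and $\|v_k-\bar v_k\|\le\bar\theta\,t_k$.*

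*(ii) If $\bar\theta\le10^{-4}$, then for every $h\le1/2$ iteration (1) converges within radius $(1+\tau)/(2\beta L)$.*

The condition $h\le(1-\bar\theta)/2$ of [1] implies (2) with strict inequality, because it gives
$$\tau\le1-\sqrt{\bar\theta}=\frac{1-\bar\theta}{1+\sqrt{\bar\theta}}<\frac{1-\bar\theta}{1+\bar\theta}.$$
The constant $1/2$ in (ii) is optimal, since $h-v+v^2/2$ has no real zero for $h>1/2$. The largest admissible values of $h$, rounded down, are as follows.

| $\bar\theta$ | $0.9$ | $0.5$ | $0.1$ | $0.01$ | $10^{-4}$ |
|---|---|---|---|---|---|
| [1, Theorem 4.2] | 0.05 | 0.25 | 0.45 | 0.495 | 0.49995 |
| Theorem 3.2 | 0.087 | 0.329 | 0.487 | 0.4998 | $1/2$ |

The usual local rates (cf. [3]) hold throughout the enlarged range.

**Corollary 3.3 (Convergence rates).** *In either case of Theorem 3.2, suppose that the iterates remain in $B$. Then $e_k=\|v_k-v_*\|$ satisfies*
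$$e_{k+1}\le\theta_ke_k+(1+\theta_k)\frac{L}{2\sigma_*}e_k^2.$$
*Thus convergence is eventually $Q$-linear, with asymptotic factor at most $\bar\theta$. It is superlinear if $\theta_k\to0$ and quadratic if $\theta_k=O(\|\mathcal F(v_k)\|)$.*

**Remark 3.4 (The form of the bounds).** Two further assertions of [1, Theorem 4.2] cannot be retained: that the errors obey a Newton majorant with $L$ replaced by $L/(1-\bar\theta)$, and that the iterates stay in the corresponding ball. Take $\mathcal F(v)=v-1$, $v_0=0$ and $L$ small.

With $\lambda_k=1$ and $\widehat R_1=R_1$, the error is $2^{-k}$, whereas that majorant converges quadratically. With $\widehat R_\lambda=R_\lambda+\varepsilon$, we have $v_1\to1+\varepsilon$ and $\bar\theta\to\varepsilon$ as $\lambda\to0$, while both Kantorovich radii tend to $1$ as $L\to0$. Hence the factor $1+\bar\theta$ in (i) is necessary.

**Example 3.5 (A nonlinear elliptic PDE).** Let $\mathcal V$ be the space of $1$-periodic $H^1$ functions of mean zero, normed by $\|v'\|_{L^2}$. Let $\mathcal W=\mathcal V^*$, $v_0=0$, and $\mathcal F(v)=-v''+\kappa v^3-u$ with $\kappa>0$. Coercivity gives $\beta=1$ and $\sigma_*\ge1$. The inequalities $\|v\|_{L^2}\le\|v\|/(2\pi)$ and $\|v\|_\infty\le\|v\|/\sqrt{12}$ give
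$$L=\frac{\kappa R}{8\pi^2},\qquad M\le1+\frac{\kappa R^2}{16\pi^2}.$$
Choose $R=\pi\sqrt{8/\kappa}$, so that $LR=1$ and $h=\|u\|_{\mathcal W}/R$. Then (1) converges for $\|u\|_{\mathcal W}\le0.487R$ if $\lambda_k+\frac94\varepsilon_{\lambda_k}\le0.1$ for all $k$. If this quantity is at most $10^{-4}$, it converges for $\|u\|_{\mathcal W}\le R/2$. No assumption on the location of the iterates is needed.

### 3.3. Arbitrary inexact steps

Let $k_*=\lceil\log(16/\Delta)\rceil$, with the natural logarithm, and let $k_*=\infty$ if $h=1/2$.

**Theorem 3.6 (Logarithmic tolerance).** *Assume (A1) and (A2). Suppose that (S) holds for all steps, or that (R) holds for all steps, with*
$$\vartheta_k\le\frac14\quad\text{for all }k,\qquad\Sigma:=\sum_{k<k_*}\vartheta_k\le10^{-3}.$$
*The iteration converges within radius $(1+\tau)/(2\beta L)$ in each of the following cases:*

*(i) $\mathcal V$ is a Hilbert space.*

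*(ii) $\mathcal V$ is a Banach space, $h<1/2$, and $k_*\Sigma\le1/20$.*

**Theorem 3.7 (Sharpness).** *There is an absolute constant $C$ with the following property. For $0<\Delta\le2^{-15}$ there are globally defined maps with $v_0=0$, $\beta=L=1$ and $\eta=h$, and steps satisfying both (S) and (R), as follows.*

*(i) In the Euclidean plane, $\vartheta_k\le C/\log(1/\Delta)$ and the iterates form a nonconstant periodic orbit. The orbit lies in $\overline B(0,\sqrt{2h})$, where Assumption 3.1 holds.*

*(ii) In $(\mathbb R^2,\|\cdot\|_1)$, $\vartheta_k\le C/\log^2(1/\Delta)$ and the iterates reach a point at which $\mathcal F\ne0$ and $\mathcal F'$ is singular.*

*For $h=1/2$, the breakdown in (ii) occurs with arbitrarily small $\sum_k\vartheta_k$.*

Consider all problems satisfying (A1) and (A2) with $R\ge1/(\beta L)$ and Kantorovich number $h$. Let $\vartheta_{\rm B}(h)$ be the supremum of the constant forcing terms for which every inexact iteration has invertible derivatives at its iterates and converges to $v_*$. Define $\vartheta_{\rm H}(h)$ in the same way for Hilbert spaces. The two theorems immediately give the following.

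**Corollary 3.8 (Optimal forcing terms).** *For either error condition, as $h\uparrow1/2$,*
$$\vartheta_{\rm H}(h)\asymp\Big(\log\frac1{1-2h}\Big)^{-1},\qquad\vartheta_{\rm B}(h)\asymp\Big(\log\frac1{1-2h}\Big)^{-2}.$$

In particular, Theorem 3.2(ii) cannot follow from a uniform forcing bound alone. Its proof uses the structure of (1): near the critical case, the learning error matters mainly in the first steps and the regularization error mainly near the root.

**Remark 3.9 (Large forcing terms).** The proof of Theorem 3.2(i) uses only (A1), (A2) and (S), and is valid in Banach spaces. In that generality (2) is asymptotically sharp as $\bar\theta\uparrow1$, where it admits $h=(1-o(1))(1-\bar\theta)$. Indeed, for $\mathcal F(v)=v-v|v|/2$ and small $\rho>0$, the cycle $\rho,-\rho,\rho,\dots$ satisfies (S) with $\vartheta=(2-3\rho)/(2-\rho)$. Its Kantorovich number is $\rho(1-\rho/2)/(1-\rho)^2\sim1-\vartheta$.

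## 4. Conclusion and Outlook

A learned Tikhonov iteration of fixed, sufficiently small error converges under exactly Kantorovich's condition. For unstructured errors the tolerance does vanish at the critical constant, but only logarithmically, and the exponent depends on the geometry of the space.

We have not optimized the constants $10^{-4}$ and $10^{-3}$. The largest error level allowed in Theorem 3.2(ii), the exact threshold for intermediate $\bar\theta$, and the leading constants in Corollary 3.8 remain open.

## References

1. A. Bacho, A. G. Sorokin, X. Yang, T. Bourdais, E. Calvello, M. Darcy, A. Hsu, B. Hosseini, H. Owhadi. Operator learning at machine precision. arXiv:2511.19980, 2025.
2. R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19, 1982.
3. T. J. Ypma. Local convergence of inexact Newton methods. *SIAM J. Numer. Anal.* 21, 1984.
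4. X. Guo. On semilocal convergence of inexact Newton methods. *J. Comput. Math.* 25, 2007.
5. W. Shen, C. Li. Kantorovich-type convergence criterion for inexact Newton methods. *Appl. Numer. Math.* 59, 2009.
6. O. P. Ferreira, B. F. Svaiter. A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance. *J. Complexity* 28, 2012.
7. I. K. Argyros, S. Hilout, Á. A. Magreñán. Robust semi-local convergence analysis for inexact Newton method. *Appl. Math. Comput.* 227, 2014.
8. E. Ramos, M. Gameiro, V. Nolasco. On the feasibility and convergence of the inexact Newton method under minor conditions on the error terms. arXiv:2005.07838, 2020.
9. O. P. Ferreira, B. F. Svaiter. Kantorovich's theorem on Newton's method. arXiv:1209.5704, 2012.
10. E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19, 2009.
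11. G. W. Reddien. On Newton's method for singular problems. *SIAM J. Numer. Anal.* 15, 1978.
12. A. Griewank. *Analysis and Modification of Newton's Method at Singularities.* PhD thesis, Australian National University, 1980.
13. C. T. Kelley, Z. Q. Xue. Inexact Newton methods for singular problems. *Optim. Methods Softw.* 2, 1993.
14. L. V. Kantorovich, G. P. Akilov. *Functional Analysis.* Pergamon Press, 1982.

## Appendix A. Proofs

### A.1. Normalization

Write $|\cdot|$ for the norm of $\mathcal V$, and set
$$x=\beta L(v-v_0),\qquad G(x)=\beta L\,\mathcal F'(v_0)^{-1}\mathcal F(v),\qquad\Omega=\overline B(0,\beta LR).$$
Then $|G(0)|=h$, $G'(0)=I$, and $G'$ is $1$-Lipschitz on $\Omega$. The zero $x_*$ corresponding to $v_*$ satisfies
$$d:=1-|x_*|\ge\sqrt\Delta.$$

Let $\ell_x(p)=G(x)+G'(x)(p-x)$. For $x,p\in\Omega$ we have $|G(p)-\ell_x(p)|\le|p-x|^2/2$ and $\|G'(x)-I\|\le|x|$. Consequently, for $|x|<1$,
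$$\|G'(x)^{-1}\|\le\frac1{1-|x|},\qquad\langle G'(x)\xi,\xi\rangle\ge(1-|x|)|\xi|^2,\tag{3}$$
where the second inequality concerns Hilbert spaces.

Let $N(x)=x-G'(x)^{-1}G(x)$. We write the iteration as $x_{k+1}=N(x_k)+E_k$ with $x_0=0$, and denote the exact Newton iterates by $a_k$. Conditions (S) and (R) become, respectively,
$$|E_k|\le\vartheta_k|N(x_k)-x_k|,\qquad|G'(x_k)E_k|\le\vartheta_k|G(x_k)|.$$

**Lemma A.1.** *If $x,a\in\Omega$ have norm less than $1$, then*
$$|N(x)-N(a)|\le\frac{|x-a|\,\big(|N(a)-a|+|x-a|/2\big)}{1-|x|}.$$

*Proof.* Apply (3) and the Taylor bound to the identity
$$G'(x)(N(a)-N(x))=\ell_x(a)-G(a)+(G'(x)-G'(a))(N(a)-a).\qquad\square$$

### A.2. Proofs of Theorem 3.2(i) and Corollary 3.3

Let $A=\mathcal F'(v_k)$ and $\lambda=\lambda_k$. Since $R_\lambda A^*A=I-\lambda R_\lambda$,
$$\delta v_k-n_k=-\lambda R_\lambda n_k-(\widehat R_\lambda-R_\lambda)A^*\mathcal F(v_k).$$
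Writing $\sigma_{\min}(A)=\|A^{-1}\|^{-1}$, we obtain
$$\|\delta v_k-n_k\|\le\frac{\lambda}{\lambda+\sigma_{\min}(A)^2}\|n_k\|+M\varepsilon_\lambda\|\mathcal F(v_k)\|\le\theta_k\|n_k\|.\tag{4}$$
Thus (S) holds with $\vartheta_k=\theta_k$. Multiplying the same identity by $A$ and using $AR_\lambda=(\lambda I+AA^*)^{-1}A$ recovers the residual estimate of [1]:
$$\|\mathcal F(v_k)+A\delta v_k\|\le\theta_k\|\mathcal F(v_k)\|.\tag{5}$$

Put $\theta=\bar\theta$, $\Gamma=(1-\theta)/(1+\theta)$, $\tau_k=\beta Lt_k$, $\nu_k=\tau_{k+1}-\tau_k$ and $\rho_k=|x_k-a_k|$. We prove $\rho_k\le\theta\tau_k$ by induction. This holds for $k=0,1$, because $\tau_1=h$.

Suppose that it holds for some $k\ge1$ with $x_k\in\Omega$. By (2),
$$\Gamma\big(1-(1+\theta)\tau_k\big)-\Big(\nu_k+\frac{\theta\tau_k}2\Big)=\Gamma-\tau_{k+1}+\frac{\theta\tau_k}2\ge\frac\theta2(\tau_k-h)\ge0.$$
Hence $1-|x_k|\ge1-(1+\theta)\tau_k>0$, and Lemma A.1 gives
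$$|N(x_k)-a_{k+1}|\le\Gamma_k\rho_k,\qquad\Gamma_k=\Gamma-\frac\theta2(\tau_k-h).$$
Therefore $|N(x_k)-x_k|\le\nu_k+(1+\Gamma_k)\rho_k$, and (S) yields
$$\rho_{k+1}\le\Big(1-\frac{\theta(1+\theta)}2(\tau_k-h)\Big)\rho_k+\theta\nu_k\le\theta\tau_{k+1}.$$
This closes the induction and gives $|x_k|\le(1+\theta)\tau$. For $k\ge2$ the coefficient of $\rho_k$ is bounded by a constant less than $1$, because $\tau_k\ge\tau_2>h$. Since $\nu_k\to0$, we get $\rho_k\to0$. This proves Theorem 3.2(i).

For Corollary 3.3, Taylor's formula gives $\|v_k+n_k-v_*\|\le Le_k^2/(2\sigma_*)$, and so $\|n_k\|\le e_k+Le_k^2/(2\sigma_*)$. The claim follows from (4) and $\|\mathcal F(v_k)\|\le Me_k$. $\square$

### A.3. Exact orbits and their neighborhoods

Let $f(t)=h-t+t^2/2$. For $0<s\le1$ define
$$K_s=\big\{a:\ |a|\le\min\{\tau,1-s\},\ \ |G(a)|\le\min\{f(|a|),s^2/2\}\big\}\subset\Omega.$$
Since $h>0$, we have $x_*\ne0$. Put $e=x_*/|x_*|$.

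**Lemma A.2.** *Every $K_s$ is nonempty. If $a\in K_s$ and $\nu=N(a)-a$, then*
$$|\nu|\le s/2,\qquad a+\mu\nu\in K_{(1-\mu/2)s}\quad(0\le\mu\le1),\qquad|a-x_*|\le s.$$
*If $\mathcal V$ is a Hilbert space, then also*
$$|\nu|\ge\frac s2-d,\qquad|x_*-a-se|\le\sqrt{2sd},\qquad\Big|G(a)+\frac{s^2}2e\Big|\le2s\sqrt{sd}.\tag{6}$$

*Proof.* Let $t=|a|$ and $l=f(t)/(1-t)$. By (3), $|\nu|\le\min\{l,s/2\}$. Convexity of $f$ gives $t+l\le\tau$. Thus
$$|a+\mu\nu|\le t+\mu l\le\tau,\qquad|a+\mu\nu|\le1-(1-\mu/2)s.$$
Moreover,
$$|G(a+\mu\nu)|\le(1-\mu)|G(a)|+\tfrac12\mu^2|\nu|^2\le\min\big\{f(t+\mu l),\tfrac12(1-\mu/2)^2s^2\big\}.$$
Since $f$ decreases on $[0,1]$, the inclusion follows. Starting from $0\in K_1$, it shows that all $K_s$ are nonempty. The Newton iterates from $a$ move a total distance of at most $s$ and converge to a zero of norm at most $\tau$, which must be $x_*$.

In a Hilbert space, $\langle x_*-a,e\rangle\ge(1-d)-(1-s)=s-d$. Together with $|x_*-a|\le s$, this gives the second bound in (6). Since $|x_*-N(a)|\le s/2$, it also gives $\langle\nu,e\rangle\ge s/2-d$. This proves the first bound and shows that $|\nu-se/2|^2\le sd$.

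Finally, (3) gives $\langle G(a),\nu\rangle\le-s|\nu|^2$, so
$$|G(a)+s\nu|^2\le s^2\big(s^2/4-|\nu|^2\big)\le s^3d.$$
The third bound follows from the triangle inequality. $\square$

Set $\bar\phi=1/200$ and $T(s,\phi)=K_s+\overline B(0,\phi s)$. If $x\in T(s,\phi)$ and $\phi\le\bar\phi$, then
$$1-|x|\ge0.995\max\{s,\sqrt\Delta\},\qquad|x-x_*|\le1.005s.\tag{7}$$
If also $x\in\Omega$, choose $a\in K_s$ with $|x-a|\le\phi s$. Lemma A.1 gives $|N(x)-N(a)|\le\frac{\phi(1+\phi)}{1-\phi}\frac s2$, and therefore
$$N(x)\in T(s/2,\ \phi+2.02\phi^2),\qquad|N(x)-x|\le0.51s.\tag{8}$$

### A.4. The cone estimate in Hilbert spaces

In this subsection $\mathcal V$ is a Hilbert space. We replace the loss $2.02\phi^2$ in (8) by a loss that is summable over the scales $s$.

**Lemma A.3.** *Let $x,b,p\in\Omega$ and $m=(x+b)/2$. If $|p-m|\ge|x-b|/2$, then*
$$|\ell_x(p)-\ell_b(p)|\le|x-b|\,|p-m|.$$

*Proof.* Let $\rho=|x-b|/2$, and choose $p'\in[m,p]$ with $|p'-m|=\rho$. The Taylor bound and the parallelogram law give
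$$|\ell_x(p')-\ell_b(p')|\le\tfrac12\big(|p'-x|^2+|p'-b|^2\big)=2\rho^2.$$
The map $\ell_x-\ell_b$ is $2\rho$-Lipschitz, and $|p-p'|=|p-m|-\rho$. The claim follows. $\square$

**Lemma A.4.** *Let $x\in T(s,\phi)\cap\Omega$, where $\phi\le\bar\phi$, $s\le1/4$ and $\gamma:=\sqrt{d/s}\le10^{-5}$. Then there is $s'\in[0.49s,0.51s]$ such that*
$$N(x)\in T(s',\ \phi+10\gamma+s\bar\phi^2).$$

*Proof. Step 1: Coordinates.* By (6), $|x_*-x-se|\le\psi s$, where $\psi=\phi+\sqrt2\gamma$. Write
$$x_*-x=\zeta(e+w),\qquad w\perp e,\qquad q=|w|.$$
Then $0.99\le\zeta/s\le1.01$. The distance from $se$ to the line spanned by $e+w$ is $sq/\sqrt{1+q^2}$, so
$$\frac q{\sqrt{1+q^2}}\le\psi,\qquad q\le0.0051.$$
Define
$$c=\frac{1+q^2}{2(1-q^2)}\in[0.5,0.5001],\qquad\alpha=c\big(1+\sqrt{1-4q^2}\big)\in[0.999,1.001].$$
These numbers satisfy
$$(2c-1)^2+q^2=4c^2q^2=\alpha(2c-\alpha).\tag{9}$$

Let $X=|e+w-\alpha e|$ and $Y=|(e+w+\alpha e)/2-ce|$. Then $X\le0.006$ and $0.49\le Y\le0.51$. Computing with complex numbers and using (9), we find
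$$XY=\tfrac12\big|(1+iq-c)^2-(\alpha-c)^2\big|=(1-c)\,|1-2c+iq|=2c(1-c)q.$$

*Step 2: Comparison with an exact Newton segment.* Choose $b\in K_{\alpha\zeta}$, and put $\mu=2-2c/\alpha\in[0,1]$ and $p=b+\mu(N(b)-b)$. By Lemma A.2, $p\in K_{c\zeta}$. Write $\hat y=(x_*-y)/\zeta$ for any point $y$. Then $\hat x=e+w$, and (6) gives
$$|\hat b-\alpha e|\le1.5\gamma,\qquad|\hat p-ce|\le1.5\gamma.$$
Thus $|\hat x-\hat b|\le X+1.5\gamma\le0.01$, and $|\hat p-(\hat x+\hat b)/2|$ differs from $Y$ by at most $2.25\gamma$. Lemma A.3 applies and yields
$$|\ell_x(p)-\ell_b(p)|\le\zeta^2(XY+0.8\gamma).$$

We have $\ell_b(p)=(1-\mu)G(b)$. By (9), $(1-\mu)\alpha^2=4c^2q^2$, and so $1-\mu\le4q^2$. The last bound in (6) now gives
$$|\ell_b(p)+2c^2q^2\zeta^2e|\le12q^2\gamma\zeta^2\le0.1\gamma\zeta^2.$$
Set $\xi=(p-N(x))/\zeta$, so that $\ell_x(p)=\zeta G'(x)\xi$. The two estimates combine to
$$|\zeta^{-1}G'(x)\xi+2c^2q^2e|\le2c(1-c)q+0.9\gamma.\tag{10}$$

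*Step 3: Localization in a ball.* Since $x=(1-d-\zeta)e-\zeta w$ and $1-d-\zeta\ge1/2$, we have $1-|x|\ge\zeta(1-\zeta q^2)$. Take the inner product with $\xi$ in (10) and use (3):
$$(1-\zeta q^2)|\xi|^2+2c^2q^2\langle\xi,e\rangle\le\big(2c(1-c)q+0.9\gamma\big)|\xi|.$$
This implies $|\xi|\le0.01$, and hence $\zeta q^2|\xi|\le s\bar\phi^2/2$. With $\omega=0.9\gamma+s\bar\phi^2/2$, we obtain
$$|\xi|^2+2c^2q^2\langle\xi,e\rangle\le\big(2c(1-c)q+\omega\big)|\xi|.$$
Let $\xi'=0$ if $|\xi|\le\omega$, and $\xi'=(1-\omega/|\xi|)\xi$ otherwise. Then $|\xi-\xi'|\le\omega$, and
$$|\xi'|^2+2c^2q^2\langle\xi',e\rangle\le2c(1-c)q|\xi'|\le(1-c)\big(c^2q^2+|\xi'|^2\big).$$
Completing the square gives
$$|\xi'+cq^2e|^2\le c(1-c)q^2+c^2q^4=\tfrac14q^2(1+q^2).$$

*Step 4: The new scale.* Put $s'=\zeta c(1-q^2)=\zeta(1+q^2)/2\in[0.49s,0.51s]$. Since $x_*-N(x)=\zeta(\hat p+\xi)$,
$$|x_*-N(x)-s'e|\le\zeta\Big(1.5\gamma+\omega+\tfrac12q\sqrt{1+q^2}\Big)\le s'(3\gamma+2\omega+\psi).$$
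By (6), every point of $K_{s'}$ lies within $2.1\gamma s'$ of $x_*-s'e$. The lemma follows because $3\gamma+2\omega+\psi+2.1\gamma\le\phi+10\gamma+s\bar\phi^2$. $\square$

### A.5. Proofs of Theorems 3.6 and 3.2(ii)

We attach numbers $s_k,\phi_k$ to the iterates so that $x_k\in T(s_k,\phi_k)$, starting with $s_0=1$ and $\phi_0=0$. Put $\gamma_k=\sqrt{d/s_k}$. Call $k$ *active* if $s_k,\phi_k$ have been defined and
$$x_k\in\Omega,\qquad\phi_k\le\bar\phi,\qquad s_k>d/4.$$
At an active index we proceed in one of two ways.

- *Cone step.* If $\mathcal V$ is Hilbert, $s_k\le1/4$ and $\gamma_k\le10^{-5}$, take $s_{k+1}=s'$ from Lemma A.4 and $l_k=10\gamma_k+s_k\bar\phi^2$.
- *Halving step.* Otherwise take $s_{k+1}=s_k/2$ and $l_k=2.02\phi_k^2$, as in (8).

In both cases set $\phi_{k+1}=\phi_k+l_k+|E_k|/s_{k+1}$. Then $x_{k+1}\in T(s_{k+1},\phi_{k+1})$. The construction ends at the first inactive index. Every active index satisfies $0.51^k\ge s_k>\sqrt\Delta/4$, and hence $k<k_*$.

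**Lemma A.5.** *Let $\mathcal V$ be Hilbert and let $k$ be active. If $\sum_{j\le k}|E_j|/s_j\le1.2\cdot10^{-3}$, then $\phi_{k+1}\le\bar\phi$.*

*Proof.* At most two indices have $s_j>1/4$. Every other halving step has $10^{-5}<\gamma_j<2$ and multiplies $\gamma_j$ by $\sqrt2$. There are at most $36$ of these, since $2^{18}>2\cdot10^5$. The losses in the cone steps are bounded by geometric series. Therefore
$$\sum_{j\le k}l_j\le38\cdot2.02\,\bar\phi^2+\frac{10^{-4}}{1-\sqrt{0.51}}+\frac{\bar\phi^2}{4\cdot0.49}\le2.3\cdot10^{-3}.$$
The errors $E_j$ add at most $1.2\cdot10^{-3}/0.49<2.5\cdot10^{-3}$. $\square$

**Lemma A.6.** *Suppose that $\phi_{k+1}\le\bar\phi$ for every active $k$, and that all steps satisfy (S), or all satisfy (R), with $\vartheta_k\le1/4$. In case (R), suppose also that $|G(x_k)|\le s_k^2$ whenever $s_k$ is defined and $x_k\in\Omega$. Then the iteration converges within radius $(1+\tau)/(2\beta L)$.*

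*Proof.* By (7), all iterates reached by the construction have norm less than $1$ and at most $1-\sqrt\Delta/2=(1+\tau)/2$. If the construction never ends, then $s_k\to0$ and $x_k\to x_*$. If it ends outside $\Omega$, nothing remains to be shown. Otherwise it ends at an index $K$ with $s_K\le d/4$, and then $|x_K-x_*|\le d/2$.

Every point of $\overline B(x_*,d/2)$ has norm at most $1-d/2\le(1+\tau)/2$. At those points that lie in $\Omega$, we have $\|G'^{-1}\|\le2/d$. We show that the remaining iterates stay in this ball and converge, for as long as they remain in $\Omega$.

Under (S), let $\rho=|x_k-x_*|\le d/2$. Then $|N(x_k)-x_*|\le\rho^2/d\le\rho/2$, and so
$$|x_{k+1}-x_*|\le\frac\rho2+\frac14\cdot\frac{3\rho}2=\frac78\rho.$$

Under (R), suppose that $|x_k-x_*|\le d/2$ and $|G(x_k)|\le d^2/16$, as holds for $k=K$. On $[x_*,x_k]$ we have $\|G'-I\|\le1-d/2$. Hence
$$|x_k-x_*|\le\frac2d|G(x_k)|\le\frac d8,\qquad|x_{k+1}-x_k|\le\frac5{2d}|G(x_k)|\le\frac{5d}{32}.$$
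Thus $x_{k+1}$ stays in the ball, and $|G(x_{k+1})|\le(\frac14+\frac{25}{128})|G(x_k)|\le\frac12|G(x_k)|$. Induction completes the proof. $\square$

*Proof of Theorem 3.6.* Under (S), estimate (8) gives $|E_k|\le0.51\vartheta_ks_k$ at active indices.

Under (R), we prove $|G(x_k)|\le s_k^2$ by induction. It holds for $k=0$. If it holds at an active index, then (3) and (7) give $|E_k|\le1.01\vartheta_ks_k$. Since $\vartheta_k\le10^{-3}$, the step has length at most $0.52s_k$. Provided $x_{k+1}\in\Omega$, it follows that
$$|G(x_{k+1})|\le\big(10^{-3}+\tfrac12\,0.52^2\big)s_k^2\le(0.49s_k)^2\le s_{k+1}^2.\tag{11}$$

Under either condition, $\sum_{j\le k}|E_j|/s_j\le1.01\Sigma$ for active $k$. Part (i) follows from Lemmas A.5 and A.6.

For (ii), we may assume that $\mathcal V$ is not Hilbert, so that all steps are halving steps. If $k$ is active and $\phi_j\le5\Sigma$ for $j\le k$, then
$$\phi_{k+1}\le2.02\,k_*(5\Sigma)^2+2.02\,\Sigma\le5\Sigma\le\bar\phi.$$
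By induction, Lemma A.6 applies. $\square$

*Proof of Theorem 3.2(ii).* By (4), condition (S) holds. We bound the two terms in (4) separately at active indices.

*Step 1: The learning error.* Let $y_k=\beta L\|\mathcal F(v_k)\|/M$. The second term in (4) contributes at most $\bar\theta y_k$ to $|E_k|$. We have $y_0\le h$. Since $\beta M\ge1$, estimate (5) and Taylor's formula give
$$y_{k+1}\le\bar\theta y_k+\tfrac12|x_{k+1}-x_k|^2.$$
By (S) and (8), the step has length at most $0.52s_k$. The calculation in (11) therefore proves $y_k\le s_k^2$ by induction.

*Step 2: The regularization error.* We claim that
$$\frac{\lambda_k}{\lambda_k+\sigma_{\min}(\mathcal F'(v_k))^2}\le\bar\theta\min\{1,260\gamma_k^4\}.\tag{12}$$
The bound by $\bar\theta$ is immediate. It proves (12) if $d>1/8$, since then $260\gamma_k^4>1$.

Suppose that $d\le1/8$. Take $j\ge1$ with $s=2^{-j}\ge4d$. By Lemma A.2, $a_j\in K_s$, $|a_j-a_{j-1}|\le s$ and $|a_{j+1}-a_j|\ge s/4$. Hence
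$$\sigma_*\le\frac{\|\mathcal F(\bar v_j)\|}{\|\bar v_{j+1}-\bar v_j\|}\le\frac{L\|\bar v_j-\bar v_{j-1}\|^2}{2\|\bar v_{j+1}-\bar v_j\|}\le\frac{2s}\beta.$$
Taking the infimum over such $s$ gives $\beta\sigma_*\le16d$. Also $\lambda_k\le\bar\theta\sigma_*^2/(1-\bar\theta)$, while (3) and (7) give $\sigma_{\min}(\mathcal F'(v_k))\ge0.995s_k/\beta$. The left side of (12) is therefore at most
$$\frac{\bar\theta}{1-\bar\theta}\cdot\frac{256\,d^2}{0.995^2s_k^2}\le260\,\bar\theta\gamma_k^4.$$

*Step 3: Summation.* If $k$ is active and $j\le k$, then $\gamma_j^4\le16\cdot0.51^{2(k-j)}$. Thus
$$\sum_{j\le k}\min\{1,260\gamma_j^4\}\le7+\sum_{i\ge7}4160\cdot0.51^{2i}<8.$$
Combining (4), (8) and Steps 1 and 2, we obtain
$$\sum_{j\le k}\frac{|E_j|}{s_j}\le\bar\theta\Big(0.51\cdot8+\sum_{j\le k}s_j\Big)\le7\bar\theta\le7\cdot10^{-4}.$$
Lemmas A.5 and A.6 complete the proof. $\square$

### A.6. Proof of Theorem 3.7

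*Part (i).* Identify the plane with $\mathbb C$ and take $G(x)=x-x^2/2-h$. Then $\beta=L=1$ and $\eta=h$. Every derivative is a multiple of an isometry, so (S) and (R) coincide. We use the classical substitution $1-x=\sqrt\Delta\coth u$, under which Newton's map becomes $u\mapsto2u$. The point $x_0=0$ corresponds to $u_0=\operatorname{artanh}\sqrt\Delta$.

Set
$$u_\sharp=\frac{u_0+i\pi}2,\qquad m=\Big\lfloor\log_2\frac{|u_\sharp|}{u_0}\Big\rfloor,\qquad\omega=\frac1m\operatorname{Log}\frac{u_\sharp}{2^mu_0},\qquad u_k=2^ke^{k\omega}u_0\quad(0\le k\le m).$$
Then $u_m=u_\sharp$ and $m\ge\frac12\log_2(1/\Delta)-1\ge6$. Moreover, $\operatorname{Re}\omega\ge0$, $0<m\operatorname{Im}\omega<\pi/2$ and $|\omega|\le2/m$. In particular, $|u_k|\le2$, $\operatorname{Re}u_k>0$ and $0\le\operatorname{Im}u_k\le\pi/2$.

Let $x_k=1-\sqrt\Delta\coth u_k$. The identity $\coth a-\coth b=\sinh(b-a)/(\sinh a\sinh b)$ gives, for $k<m$,
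$$\frac{|x_{k+1}-N(x_k)|}{|N(x_k)-x_k|}=\frac{|\sinh((1-e^{-\omega})u_{k+1})|}{|\sinh u_{k+1}|}\le\frac{1.2\,|\omega|}{2/\pi}\le\frac4m.$$
Here we used $|1-e^{-\omega}|\le|\omega|$, the bound $|\sinh z|\le1.2|z|$ for $|z|\le1$, and the bound $|\sinh z|\ge2|z|/\pi$ for $|\operatorname{Im}z|\le\pi/2$. Since $2u_m=u_0+i\pi$, an exact Newton step from $x_m$ returns to $x_0$. Repeating these steps gives a periodic orbit.

The function $k\mapsto\log\operatorname{Re}u_k$ is concave, so $\operatorname{Re}u_k\ge u_0/2$. Since $|\sinh(a+ib)|^2=\sinh^2a+\sin^2b$, it follows that
$$|x_k|=\frac{|\sinh(u_k-u_0)|}{\cosh u_0\,|\sinh u_k|}\le\frac1{\cosh u_0}=\sqrt{2h}.$$
Finally, $\tau\le\sqrt{2h}<1$, so the standing hypotheses and Assumption 3.1 hold with $R=\sqrt{2h}$.

*Part (ii). Step 1: The map.* On $(\mathbb R^2,\|\cdot\|_1)$ consider
$$G(t,u)=\big(t-t^2/2-h,\ (1-t)u+g(u)\big),\qquad G'(t,u)=\begin{pmatrix}1-t&0\\-u&1-t+g'(u)\end{pmatrix},$$
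where $g$ is smooth, vanishes near $0$, and satisfies $|g''|\le1$. The operator norm is the largest absolute column sum. Hence $G'$ is $1$-Lipschitz, $G'(0)=I$ and $|G(0)|=h$.

*Step 2: The orbit.* Let $m\ge3$ be an integer with $\Delta\le32^{-m}$, and let $A\ge2$ be an absolute constant fixed below. Put $K=2m-2$ and
$$z_k=2^{-k},\qquad p_k=\begin{cases}Ak/m^2,&0\le k\le m,\\A/(2m-k),&m\le k\le K,\end{cases}\qquad u_k=p_kz_k,\qquad x_k=(1-z_k,u_k).$$
Then $u_0=0$, $u_1\ge\dots\ge u_{m-1}$, and $u_{k+1}\le\frac34u_k$ for $m-1\le k<K$. Let $b_k=z_k^2(p_{k+1}-p_k)/2$. For $m\le k<K$ we have $p_{k+1}-p_k=p_kp_{k+1}/A\le1.5p_k^2/A$, so $b_k\le u_k^2/A$. Also $z_K=2u_K/A$.

Fix a smooth function $\chi$ supported in $(7/8,9/8)$ and equal to $1$ near $1$. Define
$$g(u)=-\sum_{k=m}^{K-1}b_k\,\chi(u/u_k)-z_K(u-u_K)\,\chi(u/u_K).$$
The summands have disjoint supports, which avoid $u_0,\dots,u_{m-1}$. Their second derivatives are bounded by $C_\chi/A$, where $C_\chi$ depends only on $\chi$. Choose $A=\max\{2,C_\chi\}$.

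*Step 3: The forcing terms.* For $k<K$ we have $g'(u_k)=0$, and direct substitution gives
$$G(x_k)+G'(x_k)(x_{k+1}-x_k)=\big(\Delta/2,\ b_k+g(u_k)\big).$$
The second component is $Az_k^2/(2m^2)$ for $k<m$ and zero for $k\ge m$. Furthermore,
$$\|G'(x_k)^{-1}\|\le\frac{1+A}{z_k},\qquad|G(x_k)|\ge\frac{z_k^2-\Delta}2,\qquad|N(x_k)-x_k|\ge\frac{z_k^2-\Delta}{2z_k},$$
where the last two bounds come from the first component. Since $\Delta/z_k^2\le2^{-m}$, both (S) and (R) hold with
$$\vartheta_k\le2(1+A)\big(2^{-m}+A/m^2\big)=O(m^{-2}).$$

At $x_K$ we have $g'(u_K)=-z_K$, so the second column of $G'(x_K)$ vanishes, whereas $G(x_K)\ne0$. For $\Delta>0$, the choice $m=\lfloor\frac15\log_2(1/\Delta)\rfloor$ proves (ii). For $\Delta=0$, every $m\ge3$ is allowed, and $\sum_{k<K}\vartheta_k=O(1/m)$. This proves the last assertion. $\square$
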